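# A Sharp Sampling Threshold for Randomized Block Mirror Prox, with Consequences for Poisson Likelihood Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized block Mirror Prox draws a set of blocks and performs both extragradient half-steps on that set. He, Harchaoui, Wang and Song proposed it for penalized Poisson regression and stated an $O(1/T)$ rate for any number of blocks. We ask how much of the problem must be sampled for this rate to hold.

For composite bilinear saddle point problems there is a sharp threshold. Suppose that primal and dual blocks are drawn independently of each other, with smallest inclusion probabilities $p$ and $q$. With the best constant stepsize, the worst-case expected gap has order $T^{-1}$, $T^{-3/4}$ or $T^{-1/2}$ according as $1/p+1/q$ is below, equal to or above $4$. The last two rates are determined up to logarithms. For general monotone operators, only all-or-nothing sampling avoids divergence at a fixed stepsize.

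For the Poisson algorithm, the three regimes are at most two, exactly three, and at least four data blocks. The stated guarantee is therefore false from three blocks on. From six blocks on, the output can miss the maximum likelihood estimator almost surely. Lengthening the dual extrapolation by a factor $\theta\in((b-1)/2,\,b]$, for $b$ blocks, gives an $O(1/T)$ bound on the expected objective error, and the stability threshold $(b-1)/2$ is sharp.

## 1 Introduction

We study penalized Poisson regression,
$$\min_{x\in\mathbb R^n_+} f(x):=s^Tx-\sum_{i=1}^m c_i\log(a_i^Tx)+h(x).\tag{1}$$
He, Harchaoui, Wang and Song [8] dualize the logarithms and apply composite Mirror Prox [9, 13] to the resulting bilinear saddle point problem. There is one dual variable per observation. To reduce the cost of an iteration, they restrict both half-steps of Mirror Prox to the same random set of blocks. There are several natural ways to draw this set.

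- *Partial randomization.* Update all of $x$ and one of $b$ dual blocks, chosen uniformly. This is the algorithm RB-CMP of [8].
- *Independent activation.* Update each block independently with probability $p$.
- *Subsets of fixed size.* Update $\tau$ of the $N$ blocks, chosen uniformly. The case $\tau=1$ is the fully randomized method of [8, Appendix D].

Sampling adds noise, which pushes the iterates away from the saddle point. It also weakens the extrapolation that pulls them back, since a block sees only the trial moves of the blocks drawn with it. Both effects are quadratic in the stepsize, so a small stepsize does not decide between them. Our question is: *for which samplings does extrapolation win, and what is the rate when it does not?*

**Related work.** Theorem 5.1 of [8] asserts an $O(1/T)$ expected gap for RB-CMP with any $b$. Remark 3 there leaves the expected objective error open. Yousefian, Nedić and Shanbhag [15] analyze block Mirror Prox with diminishing stepsizes.

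Stochastic extragradient can diverge on bilinear games [5]. Mishchenko et al. [12] obtain guarantees by using one sample in both half-steps. They need each sampled operator to be monotone, and a block of a monotone operator usually is not. Chae, Yun and Kim [3] and Yoon and Loizou [14] give divergent examples for same-sample methods. In [3] the sampled operators square to zero, so extrapolation has no effect, as happens here for $\tau=1$. These examples do not locate the boundary between convergence and divergence.

Other block methods achieve $O(1/T)$ rates by scaling the extrapolation with inverse sampling probabilities or by variance reduction [4, 7]; see also [16]. Alacaoglu, Fercoq and Cevher [1] prove such a rate with the supremum inside the expectation. Longer extrapolation as a remedy for noise appears in [10]. Banert, Upadhyaya and Giselsson [2] study shortened extrapolation in the deterministic Chambolle–Pock method. To our knowledge, the threshold below, convergence throughout its stable side, and the critical exponent $3/4$ are new.

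**Table 1.** Worst-case expected gap with the best constant stepsize. The notation $\widetilde\Theta$ hides logarithms.

| Sampling | $\Theta(T^{-1})$ | $\widetilde\Theta(T^{-3/4})$ | $\widetilde\Theta(T^{-1/2})$ |
|---|---|---|---|
| RB-CMP with $b$ dual blocks | $b\le2$ | $b=3$ | $b\ge4$ |
| Independent activation | $p>1/2$ | $p=1/2$ | $p<1/2$ |
| $\tau$ of $N$ blocks | $2\tau>N+1$ | $2\tau=N+1$ | $2\tau<N+1$ |

**Main contributions.** We prove the upper and lower bounds behind Table 1, for arbitrary closed convex block penalties and with dimension-free constants. The upper bounds come from one Lyapunov function, which combines the squared distance, the saddle function itself and the squared residual. For RB-CMP, the lower bounds already hold on unpenalized Poisson models. We also exhibit a fixed Poisson model on which RB-CMP fails almost surely. Finally, we determine how much extrapolation repairs it and prove the objective bound asked for in [8] for the repaired method.

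## 2 Poisson Regression as a Block Saddle Point Problem

**Problem statement.** Let $z=(x,y)$ consist of finitely many Euclidean blocks $z_j$, indexed by primal blocks $J_x$ and dual blocks $J_y$. We consider
$$\min_x\max_y\ \Phi(x,y):=\langle y,Bx\rangle+\sum_{j\in J_x}\Psi_j(z_j)-\sum_{j\in J_y}\Psi_j(z_j).\tag{2}$$
Write $\Psi=\sum_j\Psi_j$ and $Mz=(B^Ty,-Bx)$. The operator $M$ is skew-symmetric.

**Assumptions.** Each $\Psi_j$ is proper, closed and convex, $\|B\|\le L$, and there is a saddle point $z_*$. Norms and proximal maps are Euclidean. We measure the starting point by a number $D>0$ such that
$$\|z^1-z_*\|\le D,\qquad \|Mz^1+g^1\|\le LD\quad\text{for some }g^1\in\partial\Psi(z^1).\tag{3}$$

**The Poisson case.** In (1), let $c_i>0$ and $0\ne a_i\ge0$. Let $h$ be finite, convex and positively homogeneous, and assume that the minimum $f_*$ is attained. Let $A$ have rows $a_i^T$. As in [8], $f(x)=\sup_{y>0}\Phi(x,y)$ for
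$$\Phi(x,y)=s^Tx+h(x)-y^TAx+\sum_ic_i\big(1+\log(y_i/c_i)\big),\qquad x\ge0.$$
This is (2) with $B=-A$, one primal block, and a partition of the observations into $b$ dual blocks.

## 3 Notations and Preliminaries

**Samplings.** A sampling is a random set $S$ of blocks with $p_j:=\mathbb P(j\in S)>0$. Put $p=\min_{J_x}p_j$ and $q=\min_{J_y}p_j$. We assume that, for some $\kappa\in[0,1]$,
$$\mathbb P(i\in S,\ k\in S)=\kappa\,p_ip_k\qquad(i\in J_x,\ k\in J_y).\tag{4}$$
If the primal and dual parts of $S$ are independent, then $\kappa=1$, whatever their distributions. For $\tau$ of $N$ blocks, $\kappa=\frac{N(\tau-1)}{\tau(N-1)}$.

**Block Mirror Prox.** We allow extrapolation weights $\theta_x,\theta_y\ge0$, and write $\theta_j$ for the weight on the side containing $j$. The *standard* method has $\theta_x=\theta_y=1$.

> **Algorithm 1.** Input: $z^1$ and a stepsize $\gamma>0$. For $t=1,\dots,T$:
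>
> 1. Draw an independent copy $S^t$ of $S$.
> 2. For $j\in S^t$, set $\tilde z_j^t=\operatorname{Prox}_{\gamma\Psi_j}\big(z_j^t-\gamma(Mz^t)_j\big)$ and $\hat z_j^t=z_j^t+\theta_j(\tilde z_j^t-z_j^t)$. For other $j$, set $\hat z_j^t=z_j^t$.
> 3. For $j\in S^t$, set $z_j^{t+1}=\operatorname{Prox}_{\gamma\Psi_j}\big(z_j^t-\gamma(M\hat z^t)_j\big)$. For other $j$, set $z_j^{t+1}=z_j^t$.
>
> Output: $\bar z_T=(\bar x_T,\bar y_T)=\frac1T\sum_{t=1}^T\big((1-\kappa)z^t+\kappa\hat z^t\big)$.

RB-CMP is the standard method with $p=\kappa=1$ and $q=1/b$. We use its definition in [8, Appendix E], because the display of Algorithm 3 in [8] has misprints.

**Accuracy.** For $z=(x,y)$ and $u=(x',y')$, let $\operatorname{Gap}(z,u)=\Phi(x,y')-\Phi(x',y)$. Comparison points range over $\mathcal B=\{u\in\operatorname{dom}\Psi:\|u-z_*\|\le D\}$. For a given sampling, define
$$\operatorname{Err}_T(\gamma)=\sup\ D^{-2}\sup_{u\in\mathcal B}\mathbb E\operatorname{Gap}(\bar z_T,u),\qquad \operatorname{Err}_T^*=\inf_{\gamma>0}\operatorname{Err}_T(\gamma).$$
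The first supremum is over all problems (2) with $L=1$ and all $z^1,z_*,D$ satisfying (3). As in [8], the comparison point is fixed before the expectation is taken.

**Remark.** The proofs in [8, Appendices D and E] average over the sampled block while holding the extrapolated point fixed. That point depends on the block, so this step is invalid. We use no convergence result from [8].

## 4 The Sampling Threshold

**The sampling index.** The behavior of Algorithm 1 is governed by the sign of
$$\mathcal I=\frac1p+\frac1q-2\kappa(\theta_x+\theta_y).$$
For RB-CMP, $\mathcal I=b-3$. In this section the positive constants $C,c,\gamma_0$ depend only on $p,q,\kappa,\theta_x,\theta_y$.

**Convergence analysis.** We begin with the upper bounds.

**Theorem 4.1.** *Assume that $\kappa\theta_jp_j\le1$ for all $j$ and that $\gamma L\le\gamma_0$. If $\mathcal I<0$, then $\sup_t\mathbb E\|z^t-z_*\|^2\le CD^2$, and $z^t$ converges almost surely to a saddle point.*

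*Assume also that $\kappa\theta_x,\kappa\theta_y\le1$, as holds for the standard method. Then*
$$
\begin{aligned}
\mathbb E\sup_{u\in\mathcal B}\operatorname{Gap}(\bar z_T,u)&\le\frac{CD^2}{\gamma T}&&\text{if }\mathcal I<0,\\
\sup_{u\in\mathcal B}\mathbb E\operatorname{Gap}(\bar z_T,u)&\le\frac{CD^2}{\gamma T}\,e^{C(\gamma L)^4T}&&\text{if }\mathcal I=0,\\
\sup_{u\in\mathcal B}\mathbb E\operatorname{Gap}(\bar z_T,u)&\le\frac{CD^2}{\gamma T}\,e^{C(\gamma L)^2T}&&\text{if }\mathcal I>0.
\end{aligned}
$$

The powers of $\gamma$ in both exponentials are attained, which determines the rates.

**Theorem 4.2.** *For the standard method and all sufficiently large $T$,*
$$
\begin{aligned}
cT^{-1}&\le\operatorname{Err}^*_T\le CT^{-1}&&\text{if }1/p+1/q<4\kappa,\\
cT^{-3/4}(\log T)^{-1/4}&\le\operatorname{Err}^*_T\le CT^{-3/4}&&\text{if }1/p+1/q=4\kappa,\\
cT^{-1/2}(\log T)^{-1/2}&\le\operatorname{Err}^*_T\le CT^{-1/2}&&\text{if }1/p+1/q>4\kappa.
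\end{aligned}
$$
*In the last two cases, $\operatorname{Err}_T(\gamma)$ grows exponentially in $T$ for every fixed $\gamma>0$.*

The proofs are in Appendices A–C.

**Remark 1.** Here is the idea behind the index. Let $\delta=z^{t+1}-z^t$, and suppose that the probabilities are uniform on each side. Apart from the gap term, the weighted distance $\sum_j\|z_j-z_{*j}\|^2/(2p_j)$ drifts to leading order by
$$\Big(\frac1{2p}-\kappa\theta_x\Big)\mathbb E\|\delta_x\|^2+\Big(\frac1{2q}-\kappa\theta_y\Big)\mathbb E\|\delta_y\|^2.$$
To the same order, $\|\delta_y\|^2-\|\delta_x\|^2$ is the increment of $\gamma\Phi$. The two squared step lengths therefore have the same long-run average, as in the virial identity of mechanics. Only the sum of the two coefficients matters, and it equals $\mathcal I/2$. The third-order terms can also be absorbed into telescoping sums, so the critical case is decided at order $\gamma^4$.

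**General variational inequalities.** Appendices D and E of [8] allow any monotone Lipschitz operator. In that generality no nontrivial sampling is stable. See Appendix E below for the proof.

**Proposition 4.3.** *Take any sampling, not necessarily satisfying (4), in which some two blocks are not almost surely drawn together. For every $\gamma>0$ there are a skew-symmetric $M$ with $\|M\|\le1$, acting on two-dimensional blocks, and a starting point, such that the standard method with $\Psi=0$ makes*
$$\sup_{\|u\|\le1}\mathbb E\Big\langle Mu,\ \frac1T\sum_{t\le T}\hat z^t-u\Big\rangle$$
*grow exponentially in $T$.*

## 5 Failure and Repair for Penalized Poisson Regression

**Back to Poisson models.** The logarithm makes $\Phi$ strictly concave in $y$, which might seem to protect RB-CMP. In the worst case it does not. The results of this section are proved in Appendix D.

**Corollary 5.1.** *For RB-CMP, Theorem 4.2 remains true when the supremum defining $\operatorname{Err}_T$ is restricted to problems (1) with $h=0$, $c_i=1$ and diagonal $A$. In particular, the bound of [8, Theorem 5.1] fails for every $b\ge3$, however small the constant stepsize.*

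A lower bound in expectation could be caused by rare events. The next result concerns almost every trajectory on one fixed model.

**Theorem 5.2.** *Let $b\ge6$ and $\gamma>0$. There are $\varepsilon>0$ and a problem (1), with $m=n=b$, $h=0$ and diagonal $A$ of norm $1$, such that RB-CMP satisfies*
$$\liminf_{T\to\infty}\big(f(\bar x_T)-f_*\big)\ge\varepsilon\qquad\text{almost surely}$$
*from every starting point whose first primal-dual coordinate pair is not optimal.*

**Longer extrapolation.** Keep the sampling of RB-CMP and take $\theta_x=1$, $\theta_y=\theta$. This does not change the cost of an iteration, and $\mathcal I=b-1-2\theta$. Let $\mathbf 1$ be the all-ones vector.

**Theorem 5.3.** *If $(b-1)/2<\theta\le b$ and $\gamma\|A\|\le\gamma_0(b,\theta)$, then the iterates converge almost surely to a saddle point, and*
$$\mathbb E\big[f(\bar x_T+\mathbf 1/T)-f_*\big]=O(1/T).$$
*The implied constant depends on the problem, the starting point and the parameters. If $0\le\theta<(b-1)/2$, then for every $\gamma>0$ the worst case of $\mathbb E\|z^T-z_*\|^2/D^2$ over Poisson problems with $\|A\|\le1$ grows exponentially in $T$.*

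**Remark 2.** The shift $\mathbf 1/T$ keeps the logarithms finite on every trajectory. With this shift and a small enough stepsize, the bound asked for in [8, Remark 3] holds for unmodified RB-CMP when $b\le2$. The endpoint $\theta=b$ is the inverse-probability scaling familiar from [4]. Theorem 5.3 shows that about half of it is necessary and sufficient for mean-square stability.

## 6 Conclusion

The standard block Mirror Prox method keeps the $O(1/T)$ rate on composite bilinear problems exactly when $1/p+1/q<4\kappa$. For RB-CMP this permits two data blocks, and a longer dual extrapolation removes the restriction.

Our results concern constant stepsizes and Euclidean proximal maps, and we have not optimized $\gamma_0$. Bregman setups, samplings outside (4), and the logarithmic factors in Theorem 4.2 remain open.

---

# Supplementary Material

**Outline.** Appendix A constructs the Lyapunov function, and Appendix B derives Theorem 4.1. Appendix C proves Theorem 4.2. Appendix D treats Poisson models, and Appendix E proves Proposition 4.3. There are finitely many trajectories of each length, so all finite-time expectations exist.

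## A The Lyapunov Function

**Normalization.** Divide $\Phi$ by $L$ and multiply $\gamma$ by $L$, so that $\|M\|\le1$. We take $\gamma\le1$. Translate $z_*$ to the origin and replace $\Psi_j$ by
$$z_j\mapsto\Psi_j(z_{*j}+z_j)-\Psi_j(z_{*j})+\langle(Mz_*)_j,z_j\rangle.$$
This preserves the iteration and the gap. Now $\Psi_j\ge0=\Psi_j(0)$ and
$$\operatorname{Gap}(z,u)=\Psi(z)-\Psi(u)-\langle u,Mz\rangle.$$

**One iteration.** We drop $t$ and mark the next iterate by $+$. The symbol $\Delta$ denotes an increment, and $\mathbb E_t$ denotes expectation over the current sample. The letter $S$ also denotes the projection onto the sampled blocks. Put $P=\mathbb ES$, $\Theta=\operatorname{diag}(\theta_j)$ and $\alpha_j=\kappa\theta_j$. Constants depend only on $p,q,\kappa,\theta_x,\theta_y$.

For the analysis, define $\tilde z_j$ for every $j$, so that $\tilde z$ does not depend on the current sample. Let
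$$d=\tilde z-z,\qquad\delta=z^+-z,\qquad w=M\Theta Sd.$$
Starting from $g^1$, we maintain a subgradient $g\in\partial\Psi(z)$. The proximal steps supply $\tilde g\in\partial\Psi(\tilde z)$ and $g^+\in\partial\Psi(z^+)$, with $g_j^+=g_j$ for $j\notin S$, such that
$$d=-\gamma(Mz+\tilde g),\qquad\delta=-\gamma S(Mz+w+g^+).\tag{5}$$
Define
$$v=-\gamma(Mz+g),\quad\nu=\gamma(g^+-g),\quad e=\delta-Sd,\quad r=\gamma S(\tilde g-g^+).$$
Then
$$\delta=Sv-\gamma Sw-\nu,\qquad e=r-\gamma Sw,\qquad v^+=v-\nu-\gamma M\delta.\tag{6}$$

Monotonicity of the subdifferentials gives $\langle v-d,d\rangle\ge0$, $\langle r,e\rangle\le0$ and $\mathcal D_j:=\langle\nu_j,\delta_j\rangle\ge0$. Hence $\|d\|\le\|v\|$ and $\|e\|^2+\|r\|^2\le\gamma^2\|w\|^2$. It follows that
$$\|w\|+\|\delta\|+\|\nu\|\le C\|v\|,\qquad\|e\|+\|r\|\le C\gamma\|v\|.\tag{7}$$
The subgradient inequalities at $z_j$ and $z_j^+$ give
$$0\le\gamma\langle g_j^+,\delta_j\rangle-\gamma\Delta\Psi_j\le\mathcal D_j.\tag{8}$$

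Let $\bar e_j,\bar r_j$ be the values of $e_j,r_j$ at the most recent earlier update of block $j$, or zero if there was none. Put
$$
\begin{aligned}
V&=\sum_j\frac{\|z_j\|^2}{2p_j},&
H&=\mathbb E_t\sum_{j\in S}\frac{\langle g_j^+,z_j^+\rangle-\Psi_j(z_j^+)}{p_j},\\
\mathcal R&=\|\bar e\|^2+\|\bar r\|^2,&
\breve\Psi&=\sum_j\big[(1-\alpha_jp_j)\Psi_j(z_j)+\alpha_jp_j\Psi_j(\tilde z_j)\big].
\end{aligned}
$$
All four quantities are nonnegative.

**Lemma A.1.** *For $\gamma\le\gamma_0$ there is an adapted process $W$ such that*
$$W\ge c(\|z\|^2+\|v\|^2),\qquad|W-V|\le C(\|z\|\|v\|+\|v\|^2+\mathcal R),\tag{9}$$
$$\mathbb E_t\Delta W\le-\gamma(H+\breve\Psi)+\Big(\frac{\mathcal I}4+C\gamma^2\Big)\mathbb E_t\|\delta\|^2-\frac12\mathbb E_t\|\nu\|^2.\tag{10}$$
*Moreover,*
$$\|v\|^2\le C\,\mathbb E_t(\|\delta\|^2+\|\nu\|^2).\tag{11}$$

*Proof.* By (6) and (7),
$$\min(p,q)\|v\|^2\le\mathbb E_t\|Sv\|^2\le3\mathbb E_t(\|\delta\|^2+\|\nu\|^2)+C\gamma^2\|v\|^2.$$
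This gives (11) for small $\gamma$. In the rest of the proof, errors are measured by
$$\mathcal E=\sum_j\mathcal D_j+\|\nu\|^2+\mathcal R+\gamma^2\|v\|^2.$$

*Step 1: the distance.* For $j\in S$, equations (5) and (8) give
$$
\begin{aligned}
\tfrac12\Delta\|z_j\|^2&=-\gamma\langle(Mz+w)_j,z_j\rangle-\gamma\langle g_j^+,z_j^+\rangle+\gamma\langle g_j^+,\delta_j\rangle+\tfrac12\|\delta_j\|^2\\
&\le-\gamma\langle(Mz+w)_j,z_j\rangle-\gamma\big[\langle g_j^+,z_j^+\rangle-\Psi_j(z_j^+)\big]-\gamma\Psi_j(z_j)+\tfrac12\|\delta_j\|^2+\mathcal D_j.
\end{aligned}
$$
Since $M$ couples only primal blocks with dual blocks, (4) implies
$$\mathbb E_t[w_j\mid j\in S]=\kappa(M\Theta Pd)_j.\tag{12}$$
Divide the inequality by $p_j$, sum over $j\in S$ and take expectations. By skew-symmetry, the first terms on the right contribute $\gamma\sum_j\alpha_jp_j\langle(Mz)_j,d_j\rangle$. By (5) and convexity,
$$\gamma\langle(Mz)_j,d_j\rangle\le-\|d_j\|^2-\gamma\big(\Psi_j(\tilde z_j)-\Psi_j(z_j)\big).$$
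Therefore
$$\mathbb E_t\Delta V\le-\gamma(H+\breve\Psi)+\mathbb E_t\sum_{j\in S}\Big(\frac{\|\delta_j\|^2}{2p_j}-\alpha_j\|d_j\|^2\Big)+C\mathbb E_t\mathcal E.\tag{13}$$

*Step 2: replacing the trial step by the actual step.* For $j\in S$ we have $d_j=\delta_j+\gamma w_j-r_j$, so
$$\|d_j\|^2\ge\|\delta_j\|^2+2\gamma\langle w_j,\delta_j\rangle-2\langle r_j,\delta_j\rangle.$$
Since $w=M\Theta(\delta-e)$, skew-symmetry and (7) give
$$\gamma\sum_j\alpha_j\langle w_j,\delta_j\rangle=-\kappa\gamma\langle M\Theta e,\Theta\delta\rangle=O(\gamma^2\|v\|^2).$$

We charge the term $\langle r_j,\delta_j\rangle$ to the next update of block $j$. Let $\mathcal N=\sum_j\alpha_j\langle\bar r_j,v_j\rangle$. By construction, $g_j+\bar r_j/\gamma\in\partial\Psi_j(z_j-\bar e_j)$. Monotonicity between this point and $z_j^+$ gives
$$\langle\nu_j-\bar r_j,\ \delta_j+\bar e_j\rangle\ge0,\qquad\text{so}\qquad\langle\bar r_j,\delta_j\rangle\le\mathcal D_j+\langle\nu_j-\bar r_j,\bar e_j\rangle.$$
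On $S$ we have $v_j=\delta_j+\nu_j+\gamma w_j$. Hence $\sum_{j\in S}\alpha_j\langle\bar r_j,v_j\rangle\le C\mathcal E$.

By (6), $v_j^+=\delta_j+\gamma(w-M\delta)_j$ on $S$, and $v_j^+=v_j-\gamma(M\delta)_j$ off $S$. Together with (7), these facts give
$$\Delta\mathcal N\ge\sum_j\alpha_j\langle r_j,\delta_j\rangle-C\mathcal E.$$
Combining this with (13), we obtain
$$
\begin{aligned}
\mathbb E_t\Delta(V-2\mathcal N)\le{}&-\gamma(H+\breve\Psi)+C\mathbb E_t\mathcal E\\
&+\Big(\frac1{2p}-\kappa\theta_x\Big)\mathbb E_t\|\delta_x\|^2+\Big(\frac1{2q}-\kappa\theta_y\Big)\mathbb E_t\|\delta_y\|^2.
\end{aligned}\tag{14}
$$

*Step 3: the saddle function.* Expanding $\Phi$ gives
$$\Delta\Phi=\Big(\sum_{j\in J_x}-\sum_{j\in J_y}\Big)\big[\langle(Mz)_j,\delta_j\rangle+\Delta\Psi_j\big]+\langle\delta_y,B\delta_x\rangle.$$
By (5) and (8), $\gamma$ times the bracket equals $-\|\delta_j\|^2-\gamma\langle w_j,\delta_j\rangle+O(\mathcal D_j)$. Also $w=M\Theta\delta+O(\gamma\|v\|)$. Thus
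$$\gamma\Delta\Phi=\|\delta_y\|^2-\|\delta_x\|^2+(1-\theta_x-\theta_y)\gamma\langle\delta_y,B\delta_x\rangle+O(\mathcal E).$$
By (6), replacing $\delta$ by $Sv$ in the bilinear term costs $O(\gamma\|v\|\|\nu\|+\gamma^2\|v\|^2)=O(\mathcal E)$. So (4) yields
$$\gamma\mathbb E_t\langle\delta_y,B\delta_x\rangle=\kappa Z+O(\mathbb E_t\mathcal E),\qquad Z:=\gamma\langle(Pv)_y,B(Pv)_x\rangle.$$
Let $\beta=\frac1{2p}-\kappa\theta_x-\frac{\mathcal I}4$ and $\beta'=\beta\kappa(1-\theta_x-\theta_y)$. Adding $\beta\gamma\mathbb E_t\Delta\Phi$ to (14) makes both coefficients equal to $\mathcal I/4$:
$$\mathbb E_t\Delta(V-2\mathcal N+\beta\gamma\Phi)\le-\gamma(H+\breve\Psi)+\frac{\mathcal I}4\mathbb E_t\|\delta\|^2+\beta'Z+C_1\mathbb E_t\mathcal E.\tag{15}$$

*Step 4: the residual.* Let $K_x=\frac12\sum_{j\in J_x}p_j\|v_j\|^2$, and define $K_y$ likewise. By (6),
$$\langle\nu_j,v_j\rangle=\mathcal D_j+\|\nu_j\|^2+\gamma\langle\nu_j,w_j\rangle,\qquad\mathbb E_t\delta=Pv-\mathbb E_t\nu+O(\gamma\|v\|).$$
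Expanding $v^+=v-\nu-\gamma M\delta$ therefore gives
$$\mathbb E_t\Delta K_x=-Z-\mathbb E_t\sum_{j\in J_x}p_j\big(\mathcal D_j+\tfrac12\|\nu_j\|^2\big)+O\big(\gamma\|v\|\,\mathbb E_t\|\nu\|+\gamma^2\|v\|^2\big).\tag{16}$$
The same formula holds for $K_y$, with $J_y$ in place of $J_x$ and $+Z$ in place of $-Z$. Next let $\mathcal R'=\sum_j(\|\bar e_j\|^2+\|\bar r_j\|^2)/p_j$. By (7),
$$\mathbb E_t\Delta\mathcal R'\le-\mathcal R+C\gamma^2\|v\|^2.\tag{17}$$

*Step 5: assembling the terms.* For a large constant $\omega$, set
$$W=V-2\mathcal N+\beta\gamma\Phi+(\omega+\beta')K_x+\omega K_y+\omega\mathcal R'.$$
The terms in $Z$ cancel. The constant $C_1$ does not depend on $\omega$. For large $\omega$, the negative terms in (16) and (17) therefore absorb $C_1\mathbb E_t(\sum_j\mathcal D_j+\|\nu\|^2+\mathcal R)$, with $2\mathbb E_t\|\nu\|^2$ to spare. Young's inequality bounds the weighted remainders from (16) by $\mathbb E_t\|\nu\|^2+C\gamma^2\|v\|^2$. Hence
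$$\mathbb E_t\Delta W\le-\gamma(H+\breve\Psi)+\frac{\mathcal I}4\mathbb E_t\|\delta\|^2-\mathbb E_t\|\nu\|^2+C\gamma^2\|v\|^2.$$
With (11), this proves (10) for small $\gamma$.

It remains to prove (9). We have $0\le\Psi_j(z_j)\le\langle g_j,z_j\rangle$, and
$$\gamma\langle g,z\rangle=-\langle v,z\rangle,\qquad\gamma\langle y,Bx\rangle=-\langle v_x,x\rangle-\gamma\langle g_x,x\rangle.$$
It follows that $\gamma|\Phi(z)|\le3\|z\|\|v\|$. Also $|\mathcal N|\le C\sqrt{\mathcal R}\,\|v\|$. These bounds give (9) when $\omega$ is large enough. ∎

## B Upper Bounds

*Proof of Theorem 4.1.* By (3) and (9), $W^1\le CD^2$. The last paragraph of Appendix A also gives $\gamma\Psi(z^1)\le D^2$.

**Summation.** If $\mathcal I<0$, then (10) and (11) give $\mathbb E_t\Delta W\le-\gamma(H+\breve\Psi)-c\|v\|^2$ for small $\gamma$. Thus
$$\mathbb EW^{T+1}+\gamma\sum_{t\le T}\mathbb E(H^t+\breve\Psi^t)+c\sum_{t\le T}\mathbb E\|v^t\|^2\le CD^2.\tag{18}$$

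If $\mathcal I\ge0$, put $k=4$ when $\mathcal I=0$ and $k=2$ when $\mathcal I>0$. The coefficient of $\mathbb E_t\|\delta\|^2$ in (10) is at most $C\gamma^{k-2}$. By (5) and (8), $\|\delta\|^2\le-\gamma\Delta\Psi-\gamma\langle Mz+w,\delta\rangle$, and hence
$$\|\delta\|^2\le-2\gamma\Delta\Psi+C\gamma^2W.$$
Sum (10), use $\Psi\ge0$, and apply the discrete Grönwall inequality. This gives
$$\mathbb EW^{T+1}+\gamma\sum_{t\le T}\mathbb E(H^t+\breve\Psi^t)\le CD^2+C\gamma^k\sum_{t\le T}\mathbb EW^t\le CD^2e^{C\gamma^kT}.\tag{19}$$

**The gap.** Let $\breve z=z+\kappa\Theta Pd$. For $j\in S$ and every $u$, convexity and (5) give
$$-\Psi_j(u_j)\le\langle g_j^+,z_j^+\rangle-\Psi_j(z_j^+)+\langle u_j,\ \delta_j/\gamma+(Mz+w)_j\rangle.$$
Average conditionally on $j\in S$, use (12), and sum over $j$. Simultaneously for all $u$,
$$-\Psi(u)-\langle u,M\breve z\rangle\le H+\gamma^{-1}\langle u,P^{-1}\mathbb E_t\delta\rangle.$$

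Define $o_j=z_j+\alpha_j(Sd)_j$ if $\alpha_j\le1$, and $o_j=\breve z_j$ otherwise. Then $\mathbb E_to=\breve z$, and $\mathbb E_t\Psi(o)\le\breve\Psi$ by convexity. The average $\bar o_T$ agrees with $\bar z_T$ on every block with $\alpha_j\le1$. On each trajectory and for all $u$,
$$T\operatorname{Gap}(\bar o_T,u)\le\Gamma+\langle u,\rho\rangle,\tag{20}$$
where
$$\Gamma=\sum_{t\le T}\big(\Psi(o^t)+H^t\big)\ge0,\qquad\rho=\sum_{t\le T}\big(\gamma^{-1}P^{-1}\mathbb E_t\delta^t+M(\breve z^t-o^t)\big).$$
The vector $\rho$ equals $\gamma^{-1}P^{-1}(z^{T+1}-z^1)$ plus a sum of martingale differences of norm at most $C\|v^t\|/\gamma$.

If $\mathcal I\ge0$, take expectations in (20) for fixed $u\in\mathcal B$. The martingale disappears, and (19) gives the stated bounds. If $\mathcal I<0$, then (18) gives
$$\mathbb E\Gamma\le CD^2/\gamma,\qquad\mathbb E\|\rho\|^2\le CD^2/\gamma^2.\tag{21}$$
So in this case we may take the supremum over $u\in\mathcal B$ first.

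**The iterates.** Let $\mathcal I<0$. The mean-square bound follows from (9) and (18). For almost sure convergence we use the usual stochastic Fejér argument [6].

The nonnegative supermartingale $W^t$ converges almost surely, so $z^t$ is bounded. By (18), $v^t\to0$ almost surely. Every block is updated infinitely often, so $\mathcal R^t\to0$ by (7). By (9), the weighted distance from $z^t$ to $z_*$ converges.

Almost surely this holds for all $z_*$ in a countable dense set of saddle points, and hence for all saddle points. Since $v^t\to0$ and $\partial\Psi$ has closed graph, every cluster point of $z^t$ is a saddle point. The distance to such a point converges and has a subsequence tending to zero. Hence $z^t$ converges to it. ∎

## C Lower Bounds

**A two-dimensional problem.** Choose a primal block of probability $p$ and a dual block of probability $q$. Place on them scalar variables with
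$$\Phi(x,y)=\sigma xy-\tfrac12\mu y^2,\qquad0<\sigma\le1,\quad\mu\ge0,\quad z^1=(1,0).\tag{22}$$
All other blocks are uncoupled and stay at zero. Condition (3) holds with $L=D=1$.

Let $\xi,\chi$ be the indicators that the two blocks are sampled. Put $\pi=\mathbb E\xi\chi=\kappa pq$ and $\eta=\gamma\sigma$. For $\mu=0$ the iteration is
$$x^+=(1-\theta_y\xi\chi\eta^2)x-\xi\eta y,\qquad y^+=\chi\eta x+(1-\theta_x\xi\chi\eta^2)y.\tag{23}$$
Let $\mathcal T$ be the induced linear map on second-moment matrices. It preserves the positive semidefinite order.

**Lemma C.1.** *Let $k=2$ if $\mathcal I>0$. Let $k=4$ if $\mathcal I=0$ and $\theta_x=\theta_y=1$. For small $\eta$ there is a symmetric matrix $\Sigma_\eta$, tending to $\operatorname{diag}(p,q)$ as $\eta\to0$, such that $\mathcal T\Sigma_\eta\succeq(1+c\eta^k)\Sigma_\eta$.*

*Proof.* Put $\epsilon=\eta^2$, $p'=p-\pi\theta_y\epsilon$ and $q'=q-\pi\theta_x\epsilon$. Let
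$$\Sigma=\begin{pmatrix}X&\eta U\\\eta U&Y\end{pmatrix},\qquad G=\mathcal T\Sigma-\Sigma.$$
Squaring and multiplying the equations (23) gives
$$
\begin{aligned}
G_{11}/\epsilon&=-\pi\theta_y(2-\theta_y\epsilon)X+pY-2p'U,\\
G_{22}/\epsilon&=qX-\pi\theta_x(2-\theta_x\epsilon)Y+2q'U,\\
G_{12}/\eta&=(q-\pi\theta_y\epsilon)X-(p-\pi\theta_x\epsilon)Y-\pi\epsilon(1+\theta_x+\theta_y-\theta_x\theta_y\epsilon)U.
\end{aligned}
$$
Set $X=p'$. Choose $Y,U$ so that $G_{12}/\eta=0$ and $G_{11}/(\epsilon p')=G_{22}/(\epsilon q')$. This linear system is nonsingular at $\epsilon=0$, where its solution is
$$Y=q,\qquad U=U_0:=\tfrac14\big(q-p+2\pi(\theta_x-\theta_y)\big).$$
The solution is therefore smooth near $\epsilon=0$. We have
$$G=\tfrac12\epsilon\,\varsigma(\epsilon)\operatorname{diag}(p',q'),\qquad\varsigma(\epsilon):=\frac{G_{11}}{\epsilon p'}+\frac{G_{22}}{\epsilon q'}.$$
Since $\varsigma(0)=p+q-2\pi(\theta_x+\theta_y)=pq\,\mathcal I$, this settles the case $\mathcal I>0$.

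In the critical case, $p+q=4\pi$, $U_0=(q-p)/4$ and $Y=q'-3\pi\epsilon U_0/p+O(\epsilon^2)$. Substituting, and using $q-2\pi=2U_0$, we get
$$
\begin{aligned}
\varsigma(\epsilon)&=-\pi(2-\epsilon)\Big(1+\frac Y{q'}\Big)+\frac{pY}{p'}+\frac{qp'}{q'}\\
&=\pi\epsilon\Big(\frac qp+\frac pq-\frac{3U_0(q-2\pi)}{pq}\Big)+O(\epsilon^2)\\
&=\kappa\epsilon\Big(p^2+q^2-\frac38(p-q)^2\Big)+O(\epsilon^2).
\end{aligned}
$$
Here $\kappa>0$, and the last bracket is positive. ∎

*Proof of Theorem 4.2.* The upper bounds follow from Theorem 4.1 with $\gamma=\gamma_0$, $\gamma_0T^{-1/4}$ and $\gamma_0T^{-1/2}$, respectively. We prove the lower bounds.

**The mean.** Take $\mu=0$ and $\zeta=x/\sqrt p+\mathrm iy/\sqrt q$. By (23), $\mathbb E_t\zeta^+=\lambda\zeta$ with $\lambda=1-\pi\eta^2+\mathrm i\eta\sqrt{pq}$. By (5) and (12), $\mathbb E_t\delta=-\gamma PM\breve z$. Therefore
$$\operatorname{Err}_T(\gamma)\ge\|M\mathbb E\bar z_T\|=\frac{\|P^{-1}(\mathbb Ez^{T+1}-z^1)\|}{\gamma T}\ge\frac{|\lambda^T-1|}{\gamma T}.$$
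Taking $\eta=\min(\gamma,c/T)$ with small $c$ gives
$$\operatorname{Err}_T(\gamma)\ge c\min\{1,(\gamma T)^{-1}\}.\tag{24}$$
For $\gamma\ge\gamma_1:=2/\sqrt{pq}$, take $\eta=\gamma$ instead. Then $|\lambda|\ge\gamma\sqrt{pq}\ge2$, so
$$\operatorname{Err}_T(\gamma)\ge c\,2^T/T.\tag{25}$$
Together these give $\operatorname{Err}_T^*\ge c/T$ for every sampling.

**The second moment.** Suppose that $\mathcal I\ge0$. Then $\min(p,q)<1$, and by symmetry we may assume that $q<1$. Take $\eta$ small and $\mu=\eta^5/\gamma$.

The dual proximal map now divides by $1+\eta^5$. This changes $\mathcal T$ by $O(\eta^5)$, so Lemma C.1 still holds with a smaller $c$. With probability $1-q$, the second iterate is $(1,0)$. Otherwise it is $(1+O(\eta^2),\ \eta/(1+\eta^5))$. Its second-moment matrix therefore dominates $c\eta^2I$, and by induction
$$\mathbb E\big[z^t(z^t)^T\big]\succeq c\eta^2(1+c\eta^k)^{t-2}I\qquad(t\ge2).\tag{26}$$
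When $\mathcal I>0$ and $q<1$, this argument applies to arbitrary weights $\theta_x,\theta_y$.

Now
$$T\bar y_T=\sum_{t\le T}(y^t+\kappa\chi^td_y^t),\qquad d_y=\frac{\eta x-\eta^5y}{1+\eta^5}.$$
If $\kappa>0$, the variance of this sum given the first $T-1$ samples is $\kappa^2q(1-q)(d_y^T)^2$. If $\kappa=0$, its variance given the first $T-2$ samples is $q(1-q)(d_y^{T-1})^2$. Since $\operatorname{Gap}(\bar z_T,0)=\mu\bar y_T^2/2$, inequality (26) gives
$$\operatorname{Err}_T(\gamma)\ge\mathbb E\operatorname{Gap}(\bar z_T,0)\ge\frac{c\eta^9}{\gamma T^2}(1+c\eta^k)^{T-3}.\tag{27}$$
This holds for $\eta=\min(\gamma,\eta_0)$, where $\eta_0>0$ is a constant. It proves exponential growth for each fixed $\gamma$.

**Tuning.** Put $\gamma_T=(K\log T/T)^{1/k}$ with $K$ a large constant, and let $T$ be large. For $\gamma_T\le\gamma\le\gamma_1$, the right side of (27) is at least $1$. For $\gamma\ge\gamma_1$, so is the right side of (25). For $\gamma\le\gamma_T$, inequality (24) gives
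$$\operatorname{Err}_T(\gamma)\ge cT^{-1+1/k}(\log T)^{-1/k}.$$
These are the remaining two lower bounds. ∎

## D Poisson Likelihood Models

### D.1 Proof of Corollary 5.1

Take $m=n=b$, $h=0$, $c_i=1$, $A=\operatorname{diag}(\sigma,1,\dots,1)$ and $s=(\sigma R,1,\dots,1)$. The coordinate pairs evolve separately. Start all but the first at their optimum. Up to a constant, the first pair has saddle function
$$\sigma Rx-\sigma xy+\log y,\qquad\text{with saddle point }z_*=\big(1/(\sigma R),\,R\big).$$
In the coordinates $(x_*-x,\ y-R)$, its second-order expansion is (22) with $\mu=R^{-2}$.

In these coordinates, start from $(D,0)$ and use a comparison point $Du$. Near $z_*$ the constraint $x\ge0$ is inactive and the proximal maps are smooth. Fix $T$ and let $D\to0$. On each of the finitely many trajectories, the iterates divided by $D$ and the gap divided by $D^2$ converge to those of (22). The case $\mu=0$ follows by then letting $R\to\infty$. Hence every lower bound of Appendix C holds for Poisson models.

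Finally, apply [8, Theorem 5.1] with $X_0=\{x_*\}$ and $Y_0=\{y_*\}$. For $\gamma\le(2b)^{-1/2}$ it asserts that
$$\mathbb E\operatorname{Gap}(\bar z_T,z_*)\le\frac{D^2}{2\gamma T}.$$
For $b\ge3$, this contradicts (27) when $T$ is large and $D$ is then taken small. ∎

### D.2 Proof of Theorem 5.2

Use the model of D.1, but with $c_1=\sigma$. Choose $\sigma\le1$ so that $\eta=\gamma\sigma$ is sufficiently small in terms of $b$, and put $R=1/\eta$. The first pair $z=(x,y)$ has saddle point $z_*=(1/R,R)$.

Let $Q(w)=(w+\sqrt{w^2+4\eta})/2$. The iteration is
$$\hat x=\big(x+\eta(y-R)\big)_+,\qquad x^+=\big(x+\eta(\hat y-R)\big)_+,$$
$$(\hat y,y^+)=\begin{cases}\big(Q(y-\eta x),\,Q(y-\eta\hat x)\big)&\text{if }\chi=1,\\(y,y)&\text{if }\chi=0,\end{cases}$$
where $\mathbb P(\chi=1)=q=1/b$. In particular,
$$y^+-y=\eta\chi\,(1/y^+-\hat x).\tag{28}$$

Write $[a]_T=T^{-1}\sum_{t\le T}a^t$. If $a^t$ is determined before the $t$-th sample and is almost surely $O(\log t)$, the martingale strong law gives $[(\chi-q)a]_T\to0$ almost surely. We use this repeatedly.

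*Step 1: growth bounds.* Since $\hat x\ge\eta(y-R)$, equation (28) shows that a sampled step satisfies
$$y^+\le\max\{2R,\ (1-\eta^2)y+\tfrac32\eta^2R\}.$$
So after an almost surely finite time, $y\le2R$ forever. From then on $\hat y\le3R$, and $x$ increases by at most $2$ per step.

If $x\ge4R/\eta$, a sampled step gives $\hat y,y^+\le Q(0)<R$. Hence during an excursion above this level, $x$ can increase only before the first sampled step. The waiting times between sampled steps up to time $t$ are almost surely $O(\log t)$. It follows that $x^t,\hat x^t=O(\log t)$, and by (28) also $1/y^t=O(\log t)$.

*Step 2: the saddle point repels.* First consider the linear iteration (23) with $\xi=\theta_x=\theta_y=1$. Write $x=\sqrt E\cos\phi$ and $y=\sqrt{qE}\sin\phi$. Then
$$\Delta E=2\eta xy(\chi/q-1)+\eta^2\big[y^2-2\chi x^2+\chi(x^2-2y^2)/q\big]+O(\eta^3E).$$
Hence $\mathbb E_t\Delta\log E=\eta^2\ell(\phi)+O(\eta^3)$, where
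$$\ell(\phi)=(1-2q)\cos^2\phi-q\sin^2\phi-2(1-q)\cos^2\phi\sin^2\phi.$$
The mean of $\ell$ over the circle is $\bar\ell=(1-5q)/4$, which is positive because $b\ge6$.

The angle changes by $O(\eta)$, with mean $\eta\sqrt q+O(\eta^2)$. Following the classical angular corrector method [11], let $\psi$ be periodic with $\sqrt q\,\psi'=\bar\ell-\ell$. Then $\Lambda=\log E+\eta\psi(\phi)$ has drift $\eta^2\bar\ell+O(\eta^3)$.

Now evaluate $\Lambda$ along the Poisson iteration, in the coordinates $(x_*-x,\ y-R)$. The linearization at $z_*$ differs from (23) by $O(\eta/R^2)=O(\eta^3)$, and $\|\nabla\Lambda\|=O(1/\|z-z_*\|)$. So there is a radius $\varrho>0$ such that $\Lambda_-:=\min(\Lambda,0)$ has drift at least $\eta^2\bar\ell/2$ whenever $0<\|z-z_*\|\le\varrho$.

The increments of $\Lambda_-$ are bounded. Indeed, nonexpansiveness of proximal maps gives $\|\hat z-z_*\|\le(1+\eta)\|z-z_*\|$ and $\|z^+-z_*\|\le2\|z-z_*\|$. Conversely, if $\|z^+-z_*\|<1/(2R)$, then $x^+>0$, and the update equations give
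$$\|z-z_*\|\le(1+2\eta)\|z^+-z_*\|+\eta\|\hat z-z_*\|.$$
Hence $\|z^+-z_*\|\ge\frac12\min\{1/R,\|z-z_*\|\}$ at every step.

Since $\Lambda_-\le0$, the martingale strong law shows that its average drift has nonpositive upper limit. The drift is bounded below everywhere and bounded away from zero within radius $\varrho$. Consequently, for a deterministic $c>0$,
$$\liminf_T\big[\mathbf 1\{\|z-z_*\|>\varrho\}\big]_T\ge c\qquad\text{almost surely}.$$

Suppose that $\chi=1$ and that both $y$ and $y^+$ are sufficiently close to $R$. By (28), $\hat x$ is close to $1/R$ and hence positive. Then $x=\hat x-\eta(y-R)$ is also close to $1/R$, so $\|z-z_*\|\le\varrho$. Thus, with $\varphi(y)=(y-R)^2/y$,
$$\varphi(y)+\varphi(y^+)\ge c\,\chi\,\mathbf 1\{\|z-z_*\|>\varrho\}.$$
Averaging gives, for another deterministic $c>0$,
$$\liminf_T[\varphi(y)]_T\ge c\qquad\text{almost surely}.\tag{29}$$

*Step 3: oscillation biases the average.* The function $Q$ is increasing and convex. Its derivative is $Q'(w)=\vartheta(Q(w))$, where $\vartheta(y)=y^2/(y^2+\eta)$. Since $\hat x-x\ge\eta(y-R)$,
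$$\hat y\ge y^++\chi\eta^2\vartheta(y^+)(y-R).$$
On $(0,2R]$ we have $|\vartheta(y)-\vartheta(R)|\le3|y-R|/R$ and $(y-R)^2\le2R\varphi(y)$. So eventually
$$\hat y-R\ge y^+-R+\chi\eta^2\vartheta(R)(y-R)-3\eta^2\big(\varphi(y)+\varphi(y^+)\big).$$
Also $x^+-x\ge\eta(\hat y-R)$, so $[\hat y-R]_T\le o(1)$ by Step 1. Averaging the previous display gives
$$\big(1+q\eta^2\vartheta(R)\big)[y-R]_T\le6\eta^2[\varphi(y)]_T+o(1).$$
In particular, $[y-R]_T\le6\eta^2[\varphi(y)]_T+o(1)$.

Next average (28), using $\chi/y^+=1/y^+-(1-\chi)/y$. This gives $[\hat x]_T=[1/y]_T+o(1)$. Since $1/y-1/R=(\varphi(y)-(y-R))/R^2$, we conclude that
$$[\hat x]_T-\frac1R\ge\frac{1-6\eta^2}{R^2}[\varphi(y)]_T+o(1).$$
By (29), the first coordinate of $\bar x_T$ eventually exceeds its optimum by a fixed amount. The objective is separable and strictly convex, which proves the theorem. ∎

### D.3 Proof of Theorem 5.3

The negative statement follows from (26) and the linearization in D.1. Convergence of the iterates follows from Theorem 4.1. It remains to bound the objective. Constants may now depend on the problem.

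Since $\kappa\theta_x=1$, the primal part of $\bar o_T$ is $\bar x_T$. Apply (20), in the original coordinates, at the point $(x_*,y)$. Since $\Phi(x_*,\cdot)\le f_*$,
$$\Phi(\bar x_T,y)\le f_*+\frac{\Gamma+\|\rho\|\|y-y_*\|}T\qquad\text{for all }y>0.$$
Put
$$\beta=\|\rho\|/T,\qquad\epsilon=\Gamma/T+2\beta\,\mathbf 1^Ty_*,\qquad\lambda_i=a_i^T\bar x_T+\beta.$$
Bound $\|y-y_*\|$ by $\mathbf 1^Ty+\mathbf 1^Ty_*$, move $\beta\mathbf 1^Ty$ to the left, and maximize over $y$. This shows that $\lambda_i>0$ and
$$s^T\bar x_T+h(\bar x_T)-\sum_ic_i\log\lambda_i\le f_*+\Gamma/T+\beta\,\mathbf 1^Ty_*.\tag{30}$$
With $t_i=y_{*i}\lambda_i/c_i$, the left side equals
$$\Phi(\bar x_T,y_*)-\beta\,\mathbf 1^Ty_*+\sum_ic_i(t_i-1-\log t_i).$$
Since $\Phi(\bar x_T,y_*)\ge f_*$, the last sum is at most $\epsilon$. Its terms are nonnegative, so $\lambda_i\ge C^{-1}e^{-C\epsilon}$.

By (30) and sublinearity of $h$,
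$$f(\bar x_T+\mathbf 1/T)-f_*\le\epsilon+\frac CT+\sum_ic_iL_i,\qquad L_i:=\log\frac{\lambda_i}{a_i^T\bar x_T+a_i^T\mathbf 1/T}.$$
We always have $L_i\le\log(1+C\|\rho\|)$. For large $T$ there are three cases.

- If $\beta\le\lambda_i/2$, then $L_i\le2\beta/\lambda_i\le\min\{1,C\beta e^{C\epsilon}\}\le C(\beta+\epsilon)$.
- If $\|\rho\|\ge T^{3/4}$, then $L_i\le C\|\rho\|^{2/3}\le C\|\rho\|^2/T$.
- Otherwise $T^{-1/4}>\beta>\lambda_i/2\ge C^{-1}e^{-C\epsilon}$. Then $L_i\le C\log T\le C\epsilon$.

Thus the objective error is at most $C(1+\Gamma+\|\rho\|^2)/T$ on every trajectory. Its expectation is $O(1/T)$ by (21). ∎

## E General Monotone Operators

*Proof of Proposition 4.3.* Call the two blocks $1$ and $2$, with indicator vector $\chi=(\chi_1,\chi_2)^T$. Identify each block with $\mathbb C$, and let the operator vanish on all other blocks. Put
$$P=\operatorname{diag}(p_1,p_2),\qquad a=(1/p_1,-1/p_2)^T,\qquad\sigma=\tfrac12\mathbb E(a^T\chi)^2,\qquad G=\sigma P^{-1}-aa^T.$$
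The blocks are not always drawn together, so $\sigma>0$.

Let $M=\mathrm i(\eta/\gamma)G$. As a real operator it is skew-symmetric, and its norm is at most $1$ for small $\eta$. The mean iteration is
$$\mathbb E_tz^+=\big[I-\mathrm i\eta\big(PG-\mathrm i\eta\,\mathbb E[SGS]\,G\big)\big]z.$$
The matrix $PG=\sigma I-Paa^T$ has the simple eigenvalue $\sigma$, with right eigenvector $P\mathbf 1$ and left eigenvector $\mathbf 1^T$. Since $GP\mathbf 1=\sigma\mathbf 1$, the first-order perturbation of this eigenvalue is proportional to
$$\mathbf 1^T\mathbb E[SGS]\,GP\mathbf 1=\sigma\,\mathbb E[\chi^TG\chi]=\sigma\big(2\sigma-\mathbb E(a^T\chi)^2\big)=0.$$
The mean iteration therefore has an eigenvalue $\lambda=1-\mathrm i\eta\sigma+O(\eta^3)$. For small $\eta$, $|\lambda|>1$.

Start from a corresponding eigenvector $z^1$. Then
$$\mathbb E\,\frac1T\sum_{t\le T}\hat z^t=\frac{\lambda^T-1}{T(\lambda-1)}\,(I-\mathrm i\eta PG)z^1.$$
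We may normalize $z^1$ so that $(I-\mathrm i\eta PG)z^1\to P\mathbf 1$ as $\eta\to0$. For small $\eta$ this vector is then outside the kernel of $M$. The supremum in the proposition is the norm of $M$ applied to the displayed mean, so it grows exponentially in $T$. ∎
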